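# Storage and accuracy in Jacobian-free Krylov methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jacobian-free Newton method solves $J\delta=b$ with inexact products by $J$, and it can usually store only a few vectors. We determine how these two constraints interact. Let $\kappa\ge2$ bound $\|J\|$ and $\|J^{-1}\|$, and let at most $K$ singular values of $I-J$ exceed $\kappa^{-200}$. We consider methods that build their vectors from $b$ by products and linear combinations and keep $m$ of them. Products carry worst-case errors of relative size $\eta$, other arithmetic is exact, and stored scalars are not counted.

For $12\le m\le K$, we give a randomized method that divides the residual by four with $O(K^2\log^2K)$ expected products whenever $\eta\le K^{-C}\kappa^{-CK/m}$, where $C$ is an absolute constant. It needs neither normality nor separated eigenvalues. Conversely, if $K\ge2560m$ and $\eta\ge\kappa^{-K/(500m)}$, there is a system on which the errors can deny every such method a descent direction for $\kappa^{K/(500m)}$ products. In this range, a polynomial number of products therefore requires, and is achieved with, of order $(K/m)\log\kappa$ correct digits, up to an additive $O(\log K)$.

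**Key words:** descent direction, finite differences, GMRES, limited storage, Newton, lower bound.

## 1 Introduction

Consider a large nonlinear system
$$F(u)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$
with Jacobian $J$, where any fixed preconditioner has been absorbed in $F$. A Newton-Krylov method has the following form.

**Algorithm (Newton-Krylov)**

> $u$ given
> REPEAT
> (s1). solve $J(u)\delta=-F(u)$ approximately by a Krylov method
> (s2). choose a step length $\alpha$ and set $u=u+\alpha\delta$
> UNTIL convergence

Two economies are common in (s1). The product $Jv$ is replaced by a difference quotient of $F$, and the Krylov basis is restarted or truncated to save memory.

Brown and Saad [BS90] proved that a nonzero GMRES iterate [SS86] started from zero is a descent direction for $\frac12\|F\|^2$. Brown [Bro87] analysed the effect of finite differences. Choquet and Erhel [CE93] treated both economies together, and obtained descent and local convergence provided that the inner solver reaches a small enough residual. This leaves open whether a solver that makes both economies can reach such a residual, and how accurate its products must be.

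Other work addresses parts of this question.

- The Faber-Manteuffel theorem [FM84] excludes exactly optimal short recurrences for general matrices. It does not bound the cost of nonoptimal ones.
- Inexact Krylov theory [SSz03] and perturbation bounds for GMRES [SEM13] describe given algorithms.
- The lower bounds of [DEM26] cover all matrix-vector algorithms, with exact products and unlimited memory.
- Trade-offs between memory and queries are known for convex optimization and feasibility [MSSV22, YB26], with different oracles.

The closest positive results are those of Peng and Vempala [PV21] and Nie [Nie22]. They bound the conditioning of random block Krylov matrices, which gives a word length roughly proportional to the Krylov depth. Their bounds concern symmetric matrices with separated eigenvalues. The reduction of a general system to that case uses the transpose, which differences of $F$ do not supply cheaply.

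In this paper we determine the accuracy needed with $m$ stored vectors, without symmetry or separation, up to constants in the exponent and a polynomial factor. Section 2 defines the model and states the results. Section 3 constructs the solver, and Section 4 proves the matching lower bound. Section 5 returns to (1).

## 2 Limited storage

Norms are Euclidean or spectral unless stated otherwise. Singular values $\sigma_i$ are listed in decreasing order, with $\sigma_i=0$ for $i>n$. For a scalar polynomial $p$, we write $\|p\|_1$ and $\|p\|$ for the $\ell^1$ and $\ell^2$ norms of its coefficients.

**Definition 2.1** *For $\kappa\ge2$, the class $\mathcal J(K,\kappa)$ consists of the real square matrices $J$, of any order, such that*
$$\|J\|\le\kappa,\qquad\|J^{-1}\|\le\kappa,\qquad\sigma_{K+1}(I-J)\le\kappa^{-200}.$$

After scaling, the class contains every matrix of order $K$ with condition number at most $\kappa^2$. It also describes a preconditioner that is accurate outside $K$ directions, in which case $K$ need not grow with $n$.

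**Definition 2.2** *An $m$-vector method with accuracy $\eta$ starts from $W_0=\operatorname{span}(b)$. At step $t$ it chooses $v_t\in W_{t-1}$ and receives*
$$q_t=Jv_t+\epsilon_t,\qquad\|\epsilon_t\|\le\eta\|v_t\|.$$
*It then keeps a subspace $W_t\subset W_{t-1}+\operatorname{span}(q_t)$ of dimension at most $m$. Its output lies in the last subspace.*

The choices may follow any rule, deterministic or random, and any number of scalars may be stored. The errors may depend on the whole past, and may differ when a product is repeated. Restarted, truncated and deflated GMRES, BiCGStab and IDR($s$) fit the definition when their vectors are generated from $b$. Shadow vectors and sketches used only to compute coefficients are free.

Let us recall what is known without a storage limit. If $b=-F$, then $\delta$ is a descent direction when $b^TJ\delta>0$, and this holds whenever $\|b-J\delta\|<\|b\|$ [CE93, Proposition 3.1]. Moreover, $t$ steps of inexact GMRES from zero are exact GMRES steps for a matrix $\tilde J$ with $\|\tilde J-J\|\le\eta\sqrt t$ [Bro87, CE93]. By [Mor97], their relative residual for $\tilde J$ is at most $\prod_{i\le t}\sigma_i(I-\tilde J)\sigma_i(\tilde J^{-1})$. On $\mathcal J(K,\kappa)$, full GMRES therefore divides the true residual by four within $2K$ steps if $\eta\sqrt{2K}\le\kappa^{-200}$.

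With $m$ vectors, the exponent of $\kappa$ becomes proportional to $K/m$.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $12\le m\le K$, $\kappa\ge2$ and*
$$\eta\le K^{-C}\kappa^{-CK/m}. \tag{2}$$
*There is a randomized $m$-vector method, depending only on $K,\kappa,m$, which returns $\delta$ with*
$$\|b-J\delta\|\le\tfrac14\|b\|$$
*for every $J\in\mathcal J(K,\kappa)$, every $b\ne0$ and all admissible errors. The expected number of products and the number of stored scalars are $O(K^2\log^2K)$.*

**Theorem 2.2** *Let $\kappa\ge2$, $n\ge K\ge2560m$, $T=\kappa^{K/(500m)}$ and $\eta\ge1/T$. There are $J\in\mathcal J(K,\kappa)$ of order $n$ and a unit vector $b$ with the following property. Against every $m$-vector method, errors with $\|\epsilon_t\|\le\eta\min(\|v_t\|,\|Jv_t\|)$ can be chosen so that*
$$b^TJx=0\qquad\text{for all }x\in W_t\text{ and all }t\le T.$$
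*In particular, no such $x$ is a descent direction or reduces the residual.*

Thus, for $K\ge2560m$, a method that always succeeds within $N$ products at accuracy $\eta\le1$ must satisfy
$$\log\frac1\eta+\log N\ \ge\ \frac{K}{500m}\log\kappa .$$
Theorem 2.1 attains this up to a constant factor and an additive $O(\log K)$.

## 3 Sufficient accuracy

The solver represents a large search space by a few generators and recomputes their Krylov vectors when needed. If this space contains no good solution with moderate coefficients, it appends a random generator. We show that each such generator greatly increases a determinant, and that this determinant is bounded in terms of $K$.

### 3.1 Algorithm

Normalize $\|b\|=1$ and put $S=\kappa^{-2}J$, so that $\|S\|\le1/\kappa$ and $\|S^{-1}\|\le\kappa^3$. We use complex vectors, each stored as two real ones. Set
$$s=\lfloor m/2\rfloor-3,\qquad d=\lceil1300K/s\rceil,\qquad h=21d+\lceil2\log_\kappa K\rceil,$$
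$$\Lambda=\kappa^h,\qquad D=170h,\qquad\mu=\Lambda^{-75}.$$
Since $s\ge m/5$ and $\Lambda\le K^2\kappa^{22d}$, condition (2) with $C$ large implies $\eta\le\Lambda^{-170}$. We also have
$$s(D+1)\le\Lambda,\qquad(d+1)\kappa^{20d}\le\Lambda,\qquad\Lambda\ge2^{1000}. \tag{3}$$

Define the filter $\varphi(z)=(1-\kappa^2z)^h$ and put $\Phi=\varphi(S)=(I-J)^h$. Then $\|\varphi\|_1\le\Lambda^3$ and $\|\Phi\|\le\Lambda^2$.

For generators $X=(x_1,\dots,x_i)$ with $x_1=b$, let
$$B=(X,SX,\dots,S^{D-1}X),\qquad\Gamma_0=B^*B+\mu^2I,$$
$$\psi(c)=\|b-SBc\|^2+\mu^2\|c\|^2 .$$
The matrix $B$ is never stored. Both $\Gamma_0$ and $\psi$ are determined by the Gram matrix of the vectors $S^lx_j$ with $0\le l\le D$.

**Algorithm (sampled-Krylov)**

> $X=(b)$
> REPEAT
> (s1). compute the missing Gram entries by regenerating the vectors $S^lx_j$, and impose Hermitian symmetry; call $\Gamma$ and $\tilde\psi$ the resulting versions of $\Gamma_0$ and $\psi$
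> (s2). if $\min\tilde\psi\le1/100$, compute $Bc$ for the minimizer $c$ and return $\delta=\kappa^{-2}\operatorname{Re}(Bc)$
> (s3). draw a standard complex Gaussian coefficient vector $\xi$; abandon the attempt if $\|\xi\|>\Lambda$
> (s4). compute $w=\Phi B\Gamma^{-1/2}\xi$ and append the result to $X$
> UNTIL $X$ has $s$ columns

An attempt that ends without returning is started again. Steps (s2) and (s4) each use one application of Horner's rule. Two complex work vectors suffice throughout, so this is an $m$-vector method.

### 3.2 Error estimates

**Lemma 3.1** *The following statements hold throughout an attempt.*

*(i) Every column of $X$ has norm at most $2\Lambda^3$, and $\|X\|\le\Lambda^4/2$.*

*(ii) $\frac12\Gamma_0\preceq\Gamma\preceq\frac32\Gamma_0$.*

*(iii) Step (s2) returns if $\min\psi\le1/400$. Whenever it returns, $\|b-J\delta\|\le1/4$.*

*(iv) In (s4), $\|B\Gamma^{-1/2}\xi\|\le\sqrt2\Lambda$, and the appended column is within $\Lambda^{-86}$ of $w$.*

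**Proof.** A product $Sv$ has error at most $\eta\|v\|/4$, and $\|S\|\le1/2$. In Horner's rule for $\sum_lS^lu_l$, the intermediate vectors therefore have norm at most $3\max\|u_l\|$, and the final error is at most
$$2\eta\max_l\|u_l\|. \tag{4}$$

Assume (i) for the current $X$. By (4), each Gram entry has error at most $17\eta\Lambda^6$. By (3), the Gram matrix has error at most $\Lambda^{-160}$ in norm. Since $\mu^2=\Lambda^{-150}$, this gives (ii), and also
$$|\tilde\psi(c)-\psi(c)|\le\Lambda^{-160}(1+\|c\|^2)\le\Lambda^{-160}+\Lambda^{-10}\psi(c).$$
The first part of (iii) follows. If $\tilde\psi(c)\le1/100$, then $\psi(c)\le1/64$, so $\|b-SBc\|\le1/8$ and $\|c\|\le1/\mu$. The error in computing $Bc$ is at most $\eta\Lambda^{79}$. Taking the real part does not increase the residual, which proves (iii).

By (ii), $\|B\Gamma^{-1/2}\|\le\sqrt2$ and $\|\Gamma^{-1/2}\xi\|\le\Lambda^{77}$. The vector $w$ has the form $\sum S^lu_l$ with $\|u_l\|\le\|X\|\,\|\varphi\|_1\Lambda^{77}$, so (4) gives (iv). Finally $\|w\|\le\sqrt2\Lambda^3$, so (i) holds for the enlarged $X$. □

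### 3.3 A criterion for termination

For the analysis only, define
$$B_\infty=(X,SX,S^2X,\dots),\qquad P=\mu^2I+B_\infty B_\infty^*,\qquad\|x\|_P=\|P^{-1/2}x\|.$$
We have $\|B_\infty\|\le\Lambda^4$. The blocks of $B_\infty$ omitted from $B$ form an operator of norm at most $\kappa^{-D}\Lambda^4=\Lambda^{-166}$.

Every vector can be written as
$$x=B_\infty c+\mu e\qquad\text{with}\qquad\|c\|^2+\|e\|^2=\|x\|_P^2, \tag{5}$$
by taking $c=B_\infty^*P^{-1}x$ and $e=\mu P^{-1}x$. So $\|x\|_P$ measures the coefficients needed to regenerate $x$. From $bb^*\preceq P$ and $SPS^*\preceq P$ we obtain
$$\|b\|_P\le1,\qquad\|p(S)x\|_P\le\|p\|_1\|x\|_P. \tag{6}$$

Put $L=\Lambda^6$ and $a=L^{-6}$. Let $\Pi$ and $\Pi'$ be the spectral projectors of $P$ for the intervals $[a^2,\infty)$ and $[a^4,\infty)$. Then $\Pi'\Pi=\Pi$ and
$$\|(I-\Pi)x\|\le a\|x\|_P,\qquad\|(I-\Pi')x\|\le a^2\|x\|_P,\qquad\|\Pi x\|_P\le\|x\|/a. \tag{7}$$
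Since $\|P-BB^*\|\le2\mu^2<a^4$, the rank of $\Pi'$ is at most $sD\le L$.

**Proposition 3.1** *Suppose that a polynomial $f$ and a point $z_0$ with $|z_0|=\kappa^{-10}$ satisfy*
$$f(z_0)=1,\qquad\|f\|_1\le L/2,\qquad\|f(S)x\|_P\le L\|x\|\quad\text{for all }x\in\operatorname{range}\Pi'.$$
*Then $\min\psi\le1/400$.*

The proof is a quantitative, finite-dimensional version of the classical computation of a Fredholm index as a difference of traces.

**Proof.** Put $A=S-z_0I$, $M=f(S)$ and $R=r(S)$, where $r=(1-f)/(z-z_0)$. These matrices commute, and $AR=I-M$. We have $\|r\|_1\le2\|f\|_1\le L$, $\|A\|\le1$ and $\|A^{-1}\|\le1.01\kappa^3\le L$. The hypothesis, (6) and (7) give
$$\|(I-\Pi)M\Pi'\|\le aL,\qquad\|(I-\Pi)RM\Pi'\|\le aL^2,\qquad\|(I-\Pi')A\Pi\|\le2a. \tag{8}$$
Define
$$Y=A^{-1}M\Pi',\qquad E=A(I-\Pi)Y=M\Pi'-A\Pi Y .$$
Then $\|Y\|\le L^2$ and $\operatorname{rank}E\le L$.

*The trace of $E$ is small.* By cyclicity of the trace,
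$$\operatorname{tr}(M\Pi')=\operatorname{tr}(M\Pi)+\operatorname{tr}\big((I-\Pi)M\Pi'\big),$$
$$\operatorname{tr}(A\Pi Y)=\operatorname{tr}(M\Pi)-\operatorname{tr}\big(A^{-1}M(I-\Pi')A\Pi\big).$$
Both remainders have rank at most $L$. Hence (8) gives $|\operatorname{tr}E|\le3aL^3=3L^{-3}$.

*The matrix $E$ is nearly idempotent.* By (8), $\|(I-\Pi')E\|\le3aL^2$. Therefore $E^2=A(I-\Pi)A^{-1}M\Pi'E$ differs from $A(I-\Pi)A^{-1}ME$ by at most $3aL^4$. Since $A^{-1}M=A^{-1}-R$,
$$A^{-1}ME=Y-RM\Pi'-M\Pi Y .$$
Multiplying by $A(I-\Pi)$ and using (8) again, we get
$$\|E^2-E\|\le3aL^4+aL^2+aL^3\le4L^{-2}.$$

*The matrix $E$ is small.* Each eigenvalue of $E$ lies within $8L^{-2}$ of $0$ or of $1$, and at most $L$ eigenvalues are nonzero. An eigenvalue near $1$ would force $\operatorname{Re}\operatorname{tr}E\ge1-8/L$. So all eigenvalues are near $0$.

The function $\chi(t)=(1-\sqrt{1-4t})/2$ has nonnegative Taylor coefficients and satisfies $\chi(\lambda-\lambda^2)=\lambda$ for $|\lambda|<1/5$. Consequently $E=\chi(E-E^2)$, and
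$$\|E\|\le\chi(4L^{-2})\le8L^{-2}.$$

*Construction of a solution.* Let $x=Rb+\Pi Yb$. Then
$$b-Ax=Eb+M(I-\Pi')b,$$
so $\|b-Ax\|\le9L^{-2}$ and $\|x\|\le2\kappa^3$. It follows that
$$\|b-Sx\|\le9L^{-2}+2\kappa^{-7}\le1/40,\qquad\|x\|_P\le L+L^2/a\le2\Lambda^{48}.$$
Write $x$ as in (5) and keep the first $D$ blocks $c'$ of $c$. Both $\|x-Bc'\|$ and $\mu\|c'\|$ are at most $3\Lambda^{-27}$. Hence $\psi(c')\le1/400$. □

### 3.4 The random step

Identify $\mathbb C^{d+1}$ with the polynomials of degree at most $d$, and define the matrix $V(w)$ by
$$V(w)p=P^{-1/2}p(S)w .$$
The next lemma shows that if a polynomial is small on one random vector of a family, then its square is small on the whole family. The underlying algebraic idea is that of Amitsur's lemma on locally linearly dependent operators [Ami65].

**Lemma 3.2** *Let $w=\sum_j\xi_jw_j$, where the finitely many $w_j$ are fixed and $\xi$ is standard complex Gaussian. With probability at least $1-1/\Lambda$,*
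$$\Big\|p(S)^2\sum_jy_jw_j\Big\|_P\le\sqrt{d+1}\,\Lambda\,\|y\|\,\big(\|p\|^2+\|p(S)w\|_P^2\big)$$
*for all coefficient vectors $y$ and all $p$ of degree at most $d$.*

**Proof.** Write $V=V(w)$, $V_j=V(w_j)$ and $g(\xi)=\log\det(I+V^*V)$. The Wirtinger derivatives of $g$ are
$$\partial_jg=\operatorname{tr}\big[(I+V^*V)^{-1}V^*V_j\big],$$
$$\bar\partial_j\partial_jg=\big\|(I+VV^*)^{-1/2}V_j(I+V^*V)^{-1/2}\big\|_F^2 .$$
Both are bounded functions of $\xi$. Gaussian integration by parts gives
$$\mathbb E\sum_j\bar\partial_j\partial_jg=\mathbb E\sum_j\xi_j\partial_jg=\mathbb E\operatorname{tr}\big[(I+V^*V)^{-1}V^*V\big]\le d+1 .$$
By Markov's inequality and (3), $\sum_j\bar\partial_j\partial_jg\le\Lambda^2$ with probability at least $1-1/\Lambda$. Assume this event.

Put $v=\sum y_jw_j$ and $\tau^2=\|p\|^2+\|Vp\|^2$. By the Cauchy-Schwarz inequality,
$$\|(I+VV^*)^{-1/2}V(v)p\|\le\Lambda\|y\|\tau .$$
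Let $e=(I+VV^*)^{-1}V(v)p$ and $q=V^*e$. Then
$$p(S)v=P^{1/2}e+q(S)w,\qquad\|e\|^2+\|q\|^2\le\Lambda^2\|y\|^2\tau^2 .$$
Apply $p(S)$, which commutes with $q(S)$. By (6),
$$\|p(S)^2v\|_P\le\|p\|_1\|e\|+\|q\|_1\|p(S)w\|_P\le\sqrt{d+1}\,\Lambda\|y\|\tau^2 .\qquad\square$$

**Proposition 3.2** *Suppose that (s2) does not return. Conditionally on the past, with probability at least $1-2/\Lambda$, a column is appended and $\det P$ is multiplied by at least $\Lambda^{(d+1)/2}$.*

**Proof.** Since $\mathbb E\|\xi\|^2\le sD\le\Lambda$, step (s3) abandons with probability at most $1/\Lambda$. Assume that it does not. Assume also the event of Lemma 3.2, where the $w_j$ are the columns of $\Phi B\Gamma^{-1/2}$. These columns are fixed before $\xi$ is drawn.

Let $x\in\operatorname{range}\Pi'$. Since $a^4-\mu^2\ge\mu^2$, we can write $x=B_\infty c$ with $\|c\|\le\|x\|/\mu$. Splitting off the first $D$ blocks $c'$ gives $x=Bc'+x'$ with $\|x'\|\le\mu\|x\|$. Put $y=\Gamma^{1/2}c'$. By Lemma 3.1(ii),
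$$\|y\|^2\le\tfrac32\big(\|Bc'\|^2+\mu^2\|c'\|^2\big)\le4\|x\|^2 .$$
We have obtained
$$\Phi x=\sum_jy_jw_j+\Phi x',\qquad\|y\|\le2\|x\|,\qquad\|x'\|_P\le\|x\|. \tag{9}$$

Suppose that some $p$ of degree at most $d$ has $\|p\|=1$ and $\|p(S)w\|_P^2\le\Lambda-1$. By Lemma 3.2, (6) and (9),
$$\|p(S)^2\Phi x\|_P\le2(d+1)\Lambda^3\|x\|\qquad(x\in\operatorname{range}\Pi').$$
By Parseval's identity, there is $z_0$ with $|z_0|=\kappa^{-10}$ and $|p(z_0)|\ge\kappa^{-10d}$. Moreover $|\varphi(z_0)|\ge2^{-h}\ge1/\Lambda$. Set
$$f=\frac{p^2\varphi}{p(z_0)^2\varphi(z_0)} .$$
By (3), $\|f\|_1\le\Lambda^5$, and $\|f(S)x\|_P\le2\Lambda^5\|x\|$ on the range of $\Pi'$. Proposition 3.1 and Lemma 3.1(iii) then show that (s2) returned, a contradiction.

Thus every singular value of $V(w)$ exceeds $\sqrt{\Lambda-1}$. The appended column $\tilde w$ satisfies $\|\tilde w-w\|_P\le\Lambda^{-86}/\mu=\Lambda^{-11}$. So all $d+1$ singular values of $V(\tilde w)$ exceed $\Lambda^{1/4}$, whatever the errors in (s4).

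The new matrix $P$ dominates $P+\sum_{l\le d}S^l\tilde w\tilde w^*S^{*l}$. Its determinant is therefore larger by a factor of at least
$$\det\big(I+V(\tilde w)^*V(\tilde w)\big)\ge\Lambda^{(d+1)/2}.\qquad\square$$

### 3.5 Proof of Theorem 2.1

We first bound the total growth of $\det P$. The product of the $2K$ largest singular values of a matrix is submultiplicative. Since $\|I-J\|\le\kappa^2$,
$$\sigma_{2K}(\Phi)^{2K}\le\Big(\prod_{i\le2K}\sigma_i(I-J)\Big)^h\le\big(\kappa^{2K}\kappa^{-200K}\big)^h .$$
Hence $\sigma_{2K}(\Phi)\le\Lambda^{-99}$.

Let $\mathcal V$ be spanned by the first $\min(n,2K)$ left singular vectors of $\Phi$. The matrices $S$ and $\Phi$ commute, so Lemma 3.1(iv) gives
$$\operatorname{dist}(S^lx_i,\mathcal V)\le2\kappa^{-l}\Lambda^{-86}\qquad(i\ge2,\ l\ge0).$$

Let $P_1$ be the initial value of $P$, and write $P=P_1+Z$. Then $\|Z\|\le\Lambda^8$, and the compression of $Z$ to $\mathcal V^\perp$ has trace at most $\mu^2$. Using $P_1\succeq\mu^2I$ and then Fischer's determinant inequality for $\mathcal V\oplus\mathcal V^\perp$, we get
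$$\frac{\det P}{\det P_1}\le\det(I+\mu^{-2}Z)\le(1+\Lambda^{158})^{2K}\exp(1)\le\Lambda^{320K}. \tag{10}$$

On the other hand, $(s-1)(d+1)/2\ge325K$. By (10), the favourable event of Proposition 3.2 cannot occur $s-1$ times in one attempt. An attempt therefore fails with probability at most $2s/\Lambda\le1/2$. Any returned vector is correct by Lemma 3.1(iii).

For each pair of generators, the Gram entries cost $O(D^2)$ products. An attempt thus uses $O(s^2D^2)$ products and scalars, and $sD=O(K\log K)$. □

## 4 Necessary accuracy

We now prove Theorem 2.2. The matrix is a weighted cyclic shift, for which descent requires a component that has travelled around the whole cycle. The errors are chosen so that the stored vectors cannot cancel them. This keeps the travelling component small enough to be erased by a further admissible error.

### 4.1 The system

Put
$$j=\lfloor K/(320m)\rfloor\ge8,\qquad Q=\kappa^j,\qquad k=8j,\qquad\theta=\kappa^{-k}=Q^{-8},\qquad m'=20m .$$
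Then $Q\ge256$, $\kappa\le Q^{1/8}$ and $Q\ge\kappa^{K/(360m)}$. In this section $|\cdot|$ denotes the ordinary Euclidean norm.

Consider vectors $x=(x_0,\dots,x_{2k-1})$ with blocks $x_l\in\mathbb R^{m'}$, and give this space the Euclidean structure
$$\|x\|^2=\sum_l\kappa^{2\min(l,\,2k-l)}|x_l|^2 .$$
Define $(Jx)_l=x_{l-1}$, with indices modulo $2k$. In an orthonormal basis, $J$ is a cyclic block shift with weights $\kappa$ and $1/\kappa$. Thus $\|J\|=\|J^{-1}\|=\kappa$.

The dimension is $320jm\le K$. Adding an identity block gives a member of $\mathcal J(K,\kappa)$ of order $n$. No vector below has a component in the added block.

Let $b$ be a unit vector supported in block $0$. The inner product of $b$ and $Jx$ is $b_0^Tx_{2k-1}$. It therefore suffices to keep the last block of every stored vector equal to zero.

Attach to $x$ the vector polynomial
$$\hat x(z)=\sum_{l=0}^kx_lz^l .$$
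For $|z|=1$ we have $|\hat x(z)|\le2\|x\|$. We write $W^{\mathbb C}$ for the complexification of a real subspace $W$.

### 4.2 Choice of the errors

We use the matrix Fejér-Riesz theorem [DR10]. A matrix trigonometric polynomial that is positive definite on a circle centred at $0$ equals $O(z)^*O(z)$ there, where $O$ is a matrix polynomial invertible on the closed disc. The factor is unique if $O(0)$ is required to be positive definite.

**Lemma 4.1** *For every real subspace $W$ of dimension at most $m$, there is a real vector $e$ supported in blocks $0,\dots,k$ such that $\|e\|\le1/Q$ and, for $|z|=1$,*
$$|\hat e(z)|\ge\frac1{3Q^2},\qquad|\hat y(z)^*\hat e(z)|\le\theta\|y\|\quad\text{for all }y\in W^{\mathbb C}.$$

**Proof.** Let $X$ be an orthonormal basis of $W$, with blocks $X_l$. For $l\le k$, the ordinary spectral norm of $X_l$ is at most $\kappa^{-l}$. Define
$$U(z)=\theta^{-1}\sum_{l=0}^kX_l^Tz^{k-l}.$$
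This matrix has at most $m$ rows. It equals $\theta^{-1}z^k\hat X(z)^*$ on $|z|=1$, and its norm is at most $\frac43Q^{16}$ on $|z|=\kappa$.

Factor $I+U^*U=O^*O$ on $|z|=\kappa$, with $O(0)$ positive definite. Since $U$ has real coefficients, uniqueness shows that $O$ has real coefficients. Put $N=O^{-1}$. By the maximum principle, for $|z|\le\kappa$,
$$\|N\|\le1,\qquad\|UN\|\le1,\qquad|\det O|\le(2Q^{16})^m\le Q^{17m}. \tag{11}$$

Take $\xi$ uniform in the unit ball of $\mathbb R^{m'}$. Concavity of $\log\det$ gives $\det\operatorname{Re}(N^*N)\ge|\det N|^2$. Comparing volumes, we find for each $z$ on the unit circle
$$\Pr\big(|N(z)\xi|\le1/Q\big)\le Q^{-m'}|\det O(z)|\le Q^{-3}.$$
Some $\xi$ therefore satisfies $|N(z)\xi|>1/Q$ at all of $\lceil2\pi Q\rceil$ equally spaced points of the unit circle.

Let $g(z)=N(z)\xi=\sum g_lz^l$. By (11) and Cauchy's estimate, $|g'|\le1$ on the unit circle. Hence $|g|\ge1/(2Q)$ on the whole unit circle. There we also have $|\hat y^*g|\le\theta\|y\|$ for $y\in W^{\mathbb C}$, by (11).

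Parseval's identity gives $\sum\kappa^{2l}|g_l|^2\le1$. So the terms of $g$ of degree above $k$ contribute at most $\theta$ on the unit circle. The blocks $e_l=g_l/Q$, for $0\le l\le k$, have all the required properties. □

### 4.3 Proof of Theorem 2.2

By scaling, we may assume that every query $v_t$ is a unit vector. Apply Lemma 4.1 to $W_{t-1}$ to obtain $e^{(t)}$. The answer $q_t$ is $Jv_t$ with its last block set to zero, plus $e^{(t)}$.

Every stored vector then has a zero last block, as required. It remains to bound the error, which satisfies
$$\|\epsilon_t\|\le1/Q+\kappa\,|(v_t)_{2k-2}|. \tag{12}$$
We do this for $t\le Q$.

*The new term.* For a scalar $z$ with $|z|=1$,
$$\hat q_t(z)=z\hat v_t(z)+r_t(z),\qquad r_t(z)=\hat e^{(t)}(z)-(v_t)_kz^{k+1}.$$
Put $\rho=1/(4Q^2)$. Since $|(v_t)_k|\le\theta$, Lemma 4.1 gives
$$|r_t(z)|\ge\rho,\qquad|\hat y(z)^*r_t(z)|\le3\theta\|y\|\qquad(y\in W_{t-1}^{\mathbb C}). \tag{13}$$
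Also $\|q_t-zv_t\|\le\kappa+2$. It follows that $q_t\notin W_{t-1}$. Otherwise $y=q_t-zv_t$ in (13) would give $\rho^2\le3\theta(\kappa+2)$, which is false.

*Recording the computation.* We can therefore define linear maps $x\mapsto H_\tau x$ from the stored vectors to scalar polynomials, for $\tau\ge0$, by
$$H_\tau b=\mathbf 1_{\tau=0},\qquad(H_\tau q_t)(z)=z\,(H_\tau v_t)(z)+\mathbf 1_{\tau=t}.$$
Write $Hx=(H_\tau x)_\tau$. On $W_t$, only the indices $\tau\le t$ occur. Induction on $t$ gives, for $x\in W_t^{\mathbb C}$ and every scalar $z$,
$$x=(H_0x)(z)\,b+\sum_{\tau=1}^t(H_\tau x)(z)\,(q_\tau-zv_\tau).$$
For $|z|=1$ and $t\le Q$, this implies
$$\|x\|\le(\kappa+2)\sqrt{t+1}\,|Hx(z)|\le Q\,|Hx(z)|. \tag{14}$$

*The errors cannot be cancelled.* We claim that for $|z|=1$,
$$|\hat x(z)|^2\ge(\rho^2-3t\theta Q)\,|Hx(z)|^2\qquad(x\in W_t^{\mathbb C}). \tag{15}$$
This is clear for $t=0$. For the induction step, fix $z$, write $x=x'+\gamma q_t$ with $x'\in W_{t-1}^{\mathbb C}$, and put $y=x'+\gamma zv_t$. Then
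$$\hat x(z)=\hat y(z)+\gamma r_t(z),\qquad|Hx(z)|^2=|Hy(z)|^2+|\gamma|^2 .$$
By (13), (14) and the induction hypothesis,
$$|\hat x(z)|^2\ge\big(\rho^2-3(t-1)\theta Q\big)|Hy(z)|^2+\rho^2|\gamma|^2-6\theta Q\,|\gamma|\,|Hy(z)| .$$
The inequality $2|\gamma||Hy|\le|\gamma|^2+|Hy|^2$ now proves (15).

For $t\le Q$, the factor in (15) is at least $\rho^2/4$. Hence
$$|Hx(z)|\le16Q^2\|x\|\qquad(|z|=1). \tag{16}$$

*The erased block is small.* The vectors $b$ and $e^{(\tau)}$ vanish beyond block $k$. Another induction on $t$ gives
$$x_{k+1+l}=\sum_{\tau=1}^t[z^l](H_\tau x)\;(v_\tau)_k\qquad(x\in W_t,\ 0\le l\le k-3),$$
where $[z^l]$ extracts a coefficient. Take $l=k-3$. Cauchy's estimate applied to (16), followed by the Cauchy-Schwarz inequality, yields
$$|x_{2k-2}|\le16Q^2\theta\sqrt t\,\|x\|\le16Q^{-11/2}\|x\|.$$

Applied to $v_t$, this and (12) give $\|\epsilon_t\|\le2/Q$. Finally,
$$\min(\|v_t\|,\|Jv_t\|)\ge1/\kappa,\qquad2\kappa/Q\le Q^{-3/4}\le1/T\le\eta,\qquad T\le Q .$$
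So the errors are admissible for all $t\le T$. □

**Remark 4.1** The proof allows the method to know $J$ and all past errors. It does use the restriction to vectors generated from $b$. A method that queries coordinate vectors can approximate $J^Tb$ with $n$ products, and lies outside Definition 2.2.

## 5 Newton convergence with limited storage

We now apply Theorem 2.1 to (1). The success of the inner iteration is no longer a hypothesis, as it is in [CE93].

**Proposition 5.1** *Let $12\le m\le K$. Suppose that $J(u)\in\mathcal J(K,\kappa)$ for all $u\in\mathbb R^n$, and that $J$ is Lipschitz continuous with constant $\gamma>0$. Suppose that the computed values $\tilde F$ have error at most $\nu>0$, and that $\eta=2\sqrt{\gamma\nu}$ satisfies (2).*

*Run Newton-Krylov with the solver of Section 3, using forward differences of length $\sigma=2\sqrt{\nu/\gamma}$ and*
$$\alpha=\min\Big(1,\ \frac1{6\gamma\kappa^2\|\tilde F(u)\|}\Big).$$
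*Stop when $\|\tilde F(u)\|<6\nu$. From every $u_0$, the method almost surely stops with $\|F(u)\|\le7\nu$, after at most*
$$1+29\gamma\kappa^2\|F(u_0)\|+4\log^+\big(\|F(u_0)\|/\nu\big)$$
*Newton steps. It stores $m+O(1)$ vectors and uses $O(K^2\log^2K)$ expected evaluations of $F$ per step.*

**Proof.** Along a unit vector, the difference quotient has error at most $\gamma\sigma/2+2\nu/\sigma=\eta$. Theorem 2.1 therefore applies with $b=-\tilde F(u)$.

Before termination we have $\|F\|\ge5\nu$, and so
$$\tfrac45\|F\|\le\|\tilde F\|\le\tfrac65\|F\|,\qquad\|F+J\delta\|\le\tfrac14\|\tilde F\|+\nu\le\tfrac12\|F\|.$$
Thus $\delta$ is a descent direction and $\|\delta\|\le\frac32\kappa\|F\|$. Taylor's formula gives
$$\|F(u+\alpha\delta)\|\le(1-\alpha/2)\|F\|+\tfrac98\alpha^2\gamma\kappa^2\|F\|^2\le(1-\alpha/4)\|F\|.$$
A step with $\alpha<1$ lowers $\|F\|$ by at least $1/(29\gamma\kappa^2)$. A step with $\alpha=1$ multiplies it by at most $3/4$. The count follows. □

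The lower bound does not depend on the difference formula or on the outer iteration.

**Proposition 5.2** *Under the hypotheses of Theorem 2.2, let $F(u)=Ju-b$ and $u_0=0$. Consider any solver that starts from $\operatorname{span}(b)$ and keeps a subspace of dimension at most $m$ containing $b$. Suppose that it evaluates $F$ only in this subspace and adds only the returned values to it. Then evaluation errors of size at most $\eta\|F(u)\|$ can force $\|F(u)\|\ge\|F(u_0)\|$ throughout the subspace during the first $\lfloor T\rfloor$ evaluations.*

**Proof.** Answer the query $v_t$ by $q_t-b$, with $q_t$ given by Theorem 2.2. Every stored $u$ satisfies $\|F(u)\|^2=\|b\|^2+\|Ju\|^2$. This gives the conclusion, and also $\|\epsilon_t\|\le\eta\|Jv_t\|\le\eta\|F(v_t)\|$. □

## 6 Conclusion

On the class $\mathcal J(K,\kappa)$, full GMRES needs only $O(\log(K\kappa))$ correct digits in each product. When the storage is cut to $m\ll K$ vectors, of order $(K/m)\log\kappa$ digits are necessary and sufficient for a polynomial number of products, up to an additive $O(\log K)$. Preconditioning thus affects the required accuracy of the finite differences through both $K$ and $\kappa$.

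The results concern worst-case errors and methods whose vectors are generated from the right-hand side. The constants in Section 3 are very large, so the solver establishes the threshold but is not proposed for practical use. Its scalar storage is smaller than its vector storage only when $nm$ exceeds the order of $K^2\log^2K$. We do not know whether the same threshold holds when the cluster radius $\kappa^{-200}$ is replaced by $1/2$, or when repeated evaluations must return the same error.
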